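\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Cyl}{\operatorname{Cyl}}
\newcommand{\Cone}{\operatorname{Cone}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Ho}{\mathcal H}
\newcommand{\bx}{\mathbin{\square}}

\begin{document}

\title{A Compact Equiconnected Space Without the Fixed Point Property, and Quasi-Equilibrium Problems in Abstract Convex Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} {\small We ask whether the existence theory for quasi-equilibrium problems extends, without local convexity or a condition of the Zima type, to abstract convex spaces with continuous convex combinations. Firstly, we construct a compact metrizable equiconnected space which has a continuous self-map without fixed points. This disproves a published extension of the Schauder and Lefschetz theorems to all locally equiconnected spaces. Secondly, we obtain a quasi-equilibrium problem with continuous, convex data and no solution, on a compact abstract convex space which satisfies the KKM principle. We make no claim about convex subsets of topological vector spaces.}

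\section{Introduction}

Existence theorems for quasi-equilibrium problems rest on fixed point theorems, and so they inherit some form of local convexity. Patriche \cite{pat} studies generalized vector quasi-equilibrium problems for almost lower semicontinuous correspondences in Banach spaces, and for lower semicontinuous ones in general topological vector spaces. In the second case, local convexity is replaced by the assumption that the ranges are of the Zima type \cite{had}. Her paper ends with the proposal to continue in abstract convex spaces. We show that, in such spaces, the Zima condition cannot be omitted, even if all the data are continuous.

The question is meaningful only if the convex combinations depend continuously on the points combined, as they do in a topological vector space. This leads to the equiconnected spaces of Fox \cite{fox} and Dugundji \cite{dug}. For single-valued constraints, the question becomes: \emph{does every compact equiconnected space have the fixed point property?}

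For compact metrizable spaces, the answer is positive in finite dimensions and under local convexity, because the space is then an absolute retract \cite{dug,him}. Contractibility alone is not sufficient \cite{kin}. Cauty \cite{cau94} found a metric linear space which is not an absolute retract. He later stated that the Lefschetz--Hopf theorem nevertheless holds for compact maps of all metrizable locally equiconnected spaces \cite{cau05,cau10}. That statement implies a positive answer, and it has been applied to uniquely geodesic spaces \cite{lnp}.

We prove that the answer is negative. Our theorem thus contradicts the statement in \cite{cau05,cau10}. In Remark \ref{rem:cauty} we show, by a short independent example, that the central step of that proof is false in the generality described in \cite{cau10}.

Several classical ideas enter the construction. Limits in which homology escapes to infinite dimension occur in Taylor's example \cite{tay}. We use the description of a terminal coalgebra as an inverse limit \cite{barr}, and the relation between fibrewise joins and products which underlies Schwarz's genus \cite{sch}. Lemmas \ref{lem:attach} and \ref{lem:assemble} are approximate versions of results of Dyer and Eilenberg \cite{de} and of Dugundji \cite{dug}.

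Section 2 collects the topological tools. The space is constructed in Section 3. Section 4 contains the consequences for equilibrium problems, and Section 5 concludes.

\section{Preliminaries and notation}

Maps are continuous, $I=[0,1]$, and $D^k$ is the closed unit ball of $\mathbb R^k$. A \emph{compactum} is a compact metrizable space; its metric is denoted by $d$. Auxiliary noncompact spaces are taken in the category of compactly generated weak Hausdorff spaces. We write $\Cyl(X_0\leftarrow X_1\to X_2)$ for a double mapping cylinder.

A space $X$ is \emph{equiconnected} if there is a map $\lambda:X\times X\times I\to X$ such that
\[
\lambda(x,y,0)=x,\qquad \lambda(x,y,1)=y,\qquad \lambda(x,x,t)=x .
\]
We need an approximate form of this property.

\begin{definition}
Let $X$ and $N$ be compacta, and let $\varphi:X\to X'$ and $\pi:X'\to N$ be maps. We call $\varphi$ \emph{joining over $N$} if, for each $\varepsilon>0$, there are $\delta>0$ and paths $\lambda(x,y,\cdot)$ in $X'$ from $\varphi(x)$ to $\varphi(y)$, defined and jointly continuous for $d(x,y)\le\delta$, whose images under $\pi$ have diameter less than $\varepsilon$. If $N$ is a point, we just call $\varphi$ \emph{joining}.
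\end{definition}

This property is preserved by precomposition with maps of compacta, by postcomposition with maps over $N$, by homotopies over $N$, and by composing $\pi$ with a map to another compactum. It passes to finite products and finite disjoint unions. The identity of a compact ANR $N$ is joining over $N$.

The following device is used three times. Given paths $\lambda$ as above and $c\in I$, the \emph{move of length $c$} applied to a pair $(w,w')$ is the pair of paths
\[
t\mapsto\lambda(w,w',ct),\qquad t\mapsto\lambda(w',w',ct).
\]
It starts at $(\varphi(w),\varphi(w'))$. \emph{Its two end points coincide if $c=1$ or if $w=w'$.} A move of length $0$ is stationary and makes sense for every pair.

We shall apply moves in succession to a pair $(z,z')$, with lengths which depend continuously on this initial pair. Equal pairs remain equal. Hence, by compactness, the pair produced by one move is close enough for the next one when $d(z,z')$ is small. If the final points coincide, one track followed by the reverse of the other is a path between the starting points.

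An \emph{attachment} is a space $X_0\cup(X_1\times D^k)$, $k\ge1$, glued by a map $X_1\times S^{k-1}\to X_0$. Double mapping cylinders are attachments with $k=1$.

\begin{lemma}\label{lem:attach}
Let $X\to X'\to X''\to N$ be maps between attachments of compacta with the same $k$, induced by maps $X_i\to X_i'\to X_i''\to N_i$ $(i=0,1)$ which commute with the gluing maps. If $X_1\to X_1'$ is joining over $N_1$ and $X_0'\to X_0''$ is joining over $N_0$, then $X\to X''$ is joining over $N$.
\end{lemma}

\begin{proof}
Put $|z|=|v|$ for $z=(x,v)$, and $|z|=1$ on $X_0$; do the same in the other three spaces. Given $\varepsilon$, choose $0<\eta<1/4$ such that the radial paths in $N$ from points with $|z|\ge1-4\eta$ to $N_0$ have diameter less than $\varepsilon$. Let $(z,z')$ be a sufficiently close pair in $X$.

The first move takes place in $X'$. Its length is $1$ for $|z|\le1-2\eta$ and $0$ for $|z|\ge1-\eta$. For $z=(x,v)$ and $z'=(x',v')$ it uses the paths $(\lambda_1(x,x',t),(1-t)v+tv')$, where $\lambda_1$ is given by the first hypothesis. We can make their diameters in $N$ less than $\varepsilon$. The resulting points $w,w'$ satisfy $|w|,|w'|\ge1-4\eta$ whenever $|z|\ge1-3\eta$.

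The second move takes place in $X''$. Its length is $1$ for $|z|\ge1-2\eta$ and $0$ for $|z|\le1-3\eta$. It uses the paths which go radially to $X_0''$, follow a path given by the second hypothesis, and return radially. We can make their diameters in $N$ less than $3\varepsilon$.

One of the two lengths is $1$, so the final points coincide. The resulting path has diameter less than $8\varepsilon$ in $N$.
\end{proof}

\begin{lemma}\label{lem:assemble}
A contractible compactum $X$ whose identity is joining over $X$ is equiconnected.
\end{lemma}

\begin{proof}
We may assume that $\delta_0=4\operatorname{diam}X$ is positive. A contraction gives paths $\lambda_0$ between all pairs. For $n\ge1$, choose $0<\delta_n\le\delta_{n-1}/100$ and paths $\lambda_n$ of diameter at most $\delta_{n-1}/100$ between the pairs at distance at most $\delta_n$. Let $c_n:\mathbb R\to I$ be a map equal to $1$ on $[\delta_{n+1}/4,\delta_n/4]$ and to $0$ outside $(\delta_{n+1}/8,\delta_n/2)$.

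To a pair at distance $r>0$, apply the moves given by $\lambda_n$, with lengths $c_n(r)$, in decreasing order of $n$. The move with index $n$ occupies the time interval $[2^{-n-1},2^{-n}]$. Before it, each point has been displaced by at most $\delta_n/99$, so this move is defined when $r\le\delta_n/2$. At most two lengths are nonzero, and one of them is $1$. We obtain paths between distinct points which depend continuously on these points. Their diameters tend to $0$ as $r\to0$, so they extend continuously by constant paths on the diagonal.
\end{proof}

Throughout the paper, $B=S^3$ is the group of unit quaternions. A \emph{space over $B$} is a space with a map $p$ to $B$. A product $X\times X'$ of such spaces is always given the projection $p(x)p(x')$.

A \emph{Dold fibration} over $B$ is a space which has the lifting property for homotopies that are stationary on $[0,1/2]$. Equivalently, it is locally fibre homotopy equivalent to a trivial bundle \cite{dold}.

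\begin{lemma}\label{lem:dold}
Dold fibrations over $B$ are preserved by fibre homotopy equivalences, finite disjoint unions, and double mapping cylinders of maps over $B$. If $X$ or $X'$ is a Dold fibration, then so is $X\times X'$.
\end{lemma}

\begin{proof}
Over a small ball $V\subset B$, a map $V\times F\to V\times F'$ over $V$ is fibrewise homotopic to one of the form $\mathrm{id}\times g$. The homotopy invariance of double mapping cylinders then gives local triviality. The other two operations are clear. Finally, if $X$ is a Dold fibration, we lift a homotopy $b_t$ to $X\times X'$ by keeping $x'$ fixed and lifting $b_t\,p(x')^{-1}$ to $X$. The other case is symmetric.
\end{proof}

A \emph{$B$-space} is a space over $B$ with a section $B\subset X$ which is a closed cofibration. A \emph{$B$-map} preserves the projection and the section. It is an \emph{equivalence} if it is an ordinary homotopy equivalence. Let $\Ho$ be the category obtained by inverting the equivalences.

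The $B$-spaces are the cofibrant objects of a pointed model category, namely Str\o m's model category taken under and over $B$ (see \cite{str} and \cite[Theorem 17.1.1]{mp}). No CW hypothesis is involved. We use two standard consequences \cite[Chapters 1 and 6]{hov}.

\begin{itemize}
\item[(H1)] Let $\widehat X$ be the space of pairs $(x,\gamma)$, where $\gamma$ is a path in $B$ starting at $p(x)$, with projection $\gamma(1)$. It is a Hurewicz fibration over $B$, and $X\subset\widehat X$ is a closed cofibration and an equivalence. Each morphism $W\to X$ of $\Ho$ is represented by a $B$-map $W\to\widehat X$. This amounts to a map $h:W\to X$ fixing $B$, together with a homotopy rel $B$ from $ph$ to $p$. If $W_0\subset W$ is a closed cofibration of $B$-spaces and the morphism is given on $W_0$ by a $B$-map into $X$, the representative can be chosen to extend that map.
\item[(H2)] Each morphism $a:X\to X'$ has a cofibre sequence $X\to X'\to\Cone(a)\to\Sigma X\to\Sigma X'$, whose last morphism is $\Sigma a$ up to sign. For $B$-maps, these are the fibrewise reduced cones and suspensions. If $a=b\varphi$, there is a morphism $\Cone(a)\to\Cone(b)$ under $X'$.
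\end{itemize}

For $B$-spaces $X$ and $X'$, let $X\wedge X'$ be obtained from $X\times X'$ by collapsing $(B\times X')\cup(X\times B)$ onto $B$ along the projection. This product is associative. By the gluing lemma, it preserves equivalences and cofibre sequences in each variable, so it is defined on $\Ho$.

We put $Y_n=B\vee S^n$, where $S^n=\mathbb R^n\cup\{\infty\}$ is attached at $1\in B$ and projects to $1$. Then $Y_n\wedge Y_k=Y_{n+k}$, and there are natural homeomorphisms
\begin{equation}\label{eq:central}
Y_n\wedge X\cong\Sigma^nX\cong X\wedge Y_n .
\end{equation}
The rule $X\mapsto X/B$ defines a functor from $\Ho$ to the pointed homotopy category. It takes $\wedge$ to the usual smash product.

\begin{lemma}\label{lem:strict}
Let $W$ be a $B$-space such that $(W,B)$ is a finite CW pair. Each morphism $W\to X$ of $\Ho$ is represented by a $B$-map $W\to E\times X$, where $E$ is a contractible finite CW complex over $B$ with a base point $e_0$ over $1$. Here $X$ is identified with $\{e_0\}\times X$.
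\end{lemma}

\begin{proof}
Take $h$ and a homotopy $H_t$ from $ph$ to $p$ as in (H1). Let $E$ be the reduced cone on $W/B$, with vertex at $t=0$ and projection $[w,t]\mapsto H_t(w)\,(ph(w))^{-1}$. The required map is $w\mapsto([w,1],h(w))$.
\end{proof}

\section{Main results}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:main}
There exist a nonempty compact metrizable equiconnected space $X$ and a continuous map $\Theta:X\to X$ without fixed points.
\end{theorem}

The idea is to construct a compactum $P$ over $B$ with two conflicting features. It behaves like a fibration, so a rotation of $B$ gives a map without fixed points. It also behaves like $Y_4=S^3\vee S^4$, whose Euler characteristic is $1$. The space $P$ is built from its own square, and in a square two nearby points can be connected by changing one factor at a time. This gives a joining self-map of $P$, which self-similarity reproduces at every scale.

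We first show that approximate data of this kind are sufficient.

\begin{proposition}\label{prop:tel}
Let $R$ be a nonempty compactum. Assume that:

i) for each $\varepsilon>0$ there is a map $F:R\to R$ with $d(F,\mathrm{id})<\varepsilon$ such that, for sufficiently close $x,y$, the points $F(x),F(y)$ are joined by paths of diameter less than $\varepsilon$ which depend continuously on $(x,y)$;

ii) there is a null-homotopic map $g:R\to R$ without fixed points.

Then the conclusion of Theorem \ref{thm:main} holds.
\end{proposition}

\begin{proof}
Let $c=\min_x d(x,g(x))>0$, and enumerate the rationals of $(0,1)$ as $r_1,r_2,\dots$. We choose maps $F_n$ and paths $\lambda_n$ as in i), for numbers $\varepsilon_n$ determined inductively. For an interval $J$, let $\varphi_J^n$ be the composite of the $F_k$ with $k\le n$ and $r_k\in J$, those with larger $r_k$ being applied first. An empty composite is the identity.

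There are finitely many maps $\varphi^{n-1}_J$. Choose $\varepsilon_n$ so that each of them takes sets of diameter at most $\varepsilon_n$ to sets of diameter at most $c2^{-n-1}$. Then $d(\varphi_J^n,\varphi_J^{n-1})\le c2^{-n-1}$, so $\varphi_J^n$ converges uniformly to a map $\varphi_J$. Writing $\varphi_{rs}=\varphi_{[r,s)}$, we have
\[
d(\varphi_J,\varphi_J^{n-1})\le c2^{-n},\qquad d(\varphi_J,\mathrm{id})\le c/2,\qquad \varphi_{rs}=\varphi_{rr'}\varphi_{r's}\quad(r\le r'\le s).
\]

Let $X$ consist of the families $(s,(x_r)_{r<s})$, where $s\in I$, $r$ runs over the rationals in $(0,s)$, $x_r\in R$, and $x_r=\varphi_{rr'}(x_{r'})$ for $r<r'<s$. We topologize $X$ by the coordinates $s$ and $[x_r,\max(s-r,0)]$, the latter in the cone $(R\times I)/(R\times\{0\})$. Then $X$ is a closed subset of a countable product of compacta. We call $s$ the \emph{height}. A point is \emph{lowered} by decreasing $s$ and forgetting the superfluous $x_r$. This operation is continuous, and it contracts $X$ to its unique point of height $0$. There are also maps $i_s:R\to X$, given by $i_s(x)=(s,(\varphi_{rs}(x))_{r<s})$.

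We show that the identity of $X$ is joining over $X$. Given $\varepsilon$, choose $\tau>0$ such that lowering by at most $9\tau$ gives paths of diameter less than $\varepsilon$. We claim:

\smallskip
$(*)$ \emph{If $b-a\le8\tau$, then sufficiently close pairs with heights in $[a,b]$ can be joined, continuously, by paths of diameter less than $3\varepsilon$ with heights in $[a-\tau,b]$.}
\smallskip

If $a\le\tau$, we lower both points to height $0$. If $\tau<a\le1$, choose $r_n\in(a-\tau,a)$ with $n$ large, and a rational $r'\in(r_n,a)$. Lowering a point to height $r_n$ gives $i_{r_n}(F_n(y))$, where $y=\varphi_{(r_n,r')}(x_{r'})$ depends continuously on the point. We join the two lowered points by $i_{r_n}\lambda_n(y,y',\cdot)$. Each coordinate $\varphi_{rr_n}\lambda_n(y,y',\cdot)$ of this path has diameter at most $3c2^{-n}$. So the path has diameter less than $\varepsilon$ when $n$ is large, and $(*)$ follows.

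For $j\in\mathbb Z$, let $\chi_j:I\to I$ be a map equal to $1$ for $|s-j\tau|\le\tau/2$ and to $0$ for $|s-j\tau|\ge2\tau/3$. Consider a close pair whose first point has height $s$. At most one even $j$ and one odd $j$ satisfy $\chi_j(s)>0$. For the even $j$, apply the move of length $\chi_j(s)$ given by $(*)$ for $[(j-1)\tau,(j+1)\tau]$. The heights remain within $3\tau$ of $s$. For the odd $j$, then apply the move of length $\chi_j(s)$ given by $(*)$ for $[(j-4)\tau,(j+4)\tau]$. One of the lengths is $1$, and we obtain paths of diameter less than $12\varepsilon$. By Lemma \ref{lem:assemble}, $X$ is equiconnected.

Finally, let $g_t$ be a homotopy with $g_0$ constant and $g_1=g$. Define
\[
\Theta(s,(x_r))=i_1\bigl(g_{2s-1}(x_{1/3})\bigr)\quad\text{for } s\ge1/2,
\]
and extend $\Theta$ by a constant for $s\le1/2$. A fixed point would be of the form $i_1(x)$. Put $y=\varphi_{1/3,1}(x)$. We may take $x=g(y)$, because the fixed point equals its own image and has coordinate $x_{1/3}=y$. Then $d(y,g(y))\le c/2$, a contradiction.
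\end{proof}

Now we introduce the algebra needed to construct $R$.

An \emph{arrow of degree $n$} is a morphism $a:X\to Y_n$ of $\Ho$. For arrows of the same degree, we write $a\le b$ if $a=\rho b\varphi$, where $\varphi$ is a morphism and $\rho$ is induced by an orthogonal map of $\mathbb R^n$. We write $a\sim b$ if $a\le b$ and $b\le a$. The map $\rho$ is homotopic to the identity or to the reflection in any chosen coordinate. Hence $\rho$ can be omitted when $b\sim\Sigma b_0$ for some arrow $b_0$.

Every arrow is isomorphic to a $B$-map: in the notation of (H1), replace the projection of its domain by $ph$. For $B$-maps $a:X\to Y_n$ and $b:X'\to Y_k$, let $a\bx b$ be the natural map to $Y_{n+k}$ from the reduced double mapping cylinder of
\[
X\wedge Y_k\xleftarrow{\ 1\wedge b\ }X\wedge X'\xrightarrow{\ a\wedge1\ }Y_n\wedge X' .
\]
The operations $\wedge$ and $\bx$ are monotone for $\le$. To see this for $\bx$, suppose that $a=a'\varphi$ in $\Ho$, with $a$ and $a'$ being $B$-maps. Then $a$ is homotopic rel $B$ to some $a'h$, so it lifts to the mapping path space of $a'$. Thus the factorization becomes strict after the domain of $a'$ is replaced by an equivalent one. The operation $\bx$ respects strict factorizations and equivalences.

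Let $U$ be the mapping cone of the inclusion $Y_0\subset B\times S^0$. It consists of two copies of $B$ joined by an arc over $1$. Collapsing $B\times S^0$ onto $B$ gives a cofibre sequence
\begin{equation}\label{eq:U}
B\times S^0\longrightarrow U\xrightarrow{\ v\ }Y_1 .
\end{equation}
The difference of the two copies of $B$ is an element of $\pi_3(U)$ which projects to zero in $\pi_3(B)$. It defines an isomorphism $Y_3\cong U$ in $\Ho$, under which $v$ becomes an arrow $u:Y_3\to Y_1$.

For an arrow $a$ of degree $n\ge4$, we define $a^\flat=(u\wedge1_{Y_{n-3}})\,a$, which has degree $n-2$. We write $a^{\flat i}$ for the $i$-fold iterate. The operation $\flat$ is monotone, since $u\wedge1$ commutes with the reflection in the last coordinate.

\begin{lemma}\label{lem:rules}
The following relations hold whenever their terms are defined.

i) $\Sigma(a\wedge b)\sim\Sigma a\wedge b\sim a\wedge\Sigma b$, and the same holds for $\bx$. Moreover, $(a\wedge b)^\flat\sim a^\flat\wedge b\sim a\wedge b^\flat$ and $(\Sigma a)^\flat\sim\Sigma(a^\flat)$.

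ii) $(\Sigma^3a)^\flat\sim v\wedge a\le\Sigma a$.

iii) $(a\wedge b)\bx(c\wedge e)\le(a\bx c)\wedge(b\bx e)$.

iv) $v\bx v\le\Sigma v$.

v) $(\Sigma^3a)^\flat\bx(\Sigma^3a)^\flat\le(\Sigma^2a\bx\Sigma^2a)^\flat$.
\end{lemma}

\begin{proof}
i) follows from \eqref{eq:central}, by permuting sphere coordinates.

ii) We have $(\Sigma^3a)^\flat=u\wedge a=(1_{Y_1}\wedge a)(u\wedge1)$.

iii) Take $B$-maps $a:X_a\to Y_a$, and so on, and write $\wedge$ as juxtaposition. The domain on the left is the cylinder of
\[
X_aX_bY_cY_e\leftarrow X_aX_bX_cX_e\to Y_aY_bX_cX_e .
\]
The domain on the right is the product of the cylinders of $X_aY_c\leftarrow X_aX_c\to Y_aX_c$ and of $X_bY_e\leftarrow X_bX_e\to Y_bX_e$.

On the first half of the left cylinder, apply $c$ and use $X_aX_bY_cX_e\cong(X_aY_c)(X_bX_e)$ to run along the second factor, from $(X_aY_c)(X_bY_e)$ to $(X_aY_c)(Y_bX_e)$. On the second half, apply $b$ and use $X_aY_bX_cX_e\cong(X_aX_c)(Y_bX_e)$ to run along the first factor, from $(X_aY_c)(Y_bX_e)$ to $(Y_aX_c)(Y_bX_e)$. Only spheres have been moved past other factors. By the naturality of \eqref{eq:central}, the two halves agree in the middle and extend over the ends. The resulting $B$-map commutes with the two arrows, up to the transposition of $Y_b$ and $Y_c$.

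iv) Write the points of $U$ outside the section as $(b,s)$, where $b\in B$, $s\in[0,\infty)$, and $b=1$ if $s>0$. Let $\Delta$ be the one-point compactification of $[0,\infty)^2$, which is a disk. Put $V=(B\times\partial\Delta)\cup(\{1\}\times\Delta)$, with section $B\times\{\infty\}$. The formula
\[
((b,s),(b',s'))\mapsto(bb',(s,s'))
\]
defines a $B$-map $U\wedge U\to V$. Both $1\wedge v$ and $v\wedge1$ factor through it. The factors $V\to U\wedge Y_1$ and $V\to Y_1\wedge U$ each collapse the product of $B$ with one of the two boundary arcs onto $B$. They are therefore equivalences, and they induce the same map $V\to Y_2$. So $v\bx v$ factors through the cylinder of $U\wedge Y_1\leftarrow V\to Y_1\wedge U$, which is equivalent over $Y_2$ to its end $Y_1\wedge U$.

v) By the preceding parts,
\[
(v\wedge a)\bx(v\wedge a)\le(v\bx v)\wedge(a\bx a)\le\Sigma v\wedge(a\bx a)\sim(\Sigma^4(a\bx a))^\flat\sim(\Sigma^2a\bx\Sigma^2a)^\flat. \qedhere
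\]
\end{proof}

Next, we realize $\Sigma$, $\wedge$ and $\flat$ by constructions which preserve both compactness and fibrations.

\begin{definition}
A \emph{marked space of degree $n$} is a space $A$ over $B$ with a map $Y_n\to A$ over $B$. A \emph{marked map} commutes with the markings and the projections.
\end{definition}

Let $MA$ be the mapping cylinder of $Y_n\to A$, marked by its free end. It is a $B$-space, and it is fibre homotopy equivalent to $A$. Let $JA=A\cup D^{n+1}$, where the cell lies over $1$ and is attached along the marked sphere. If $A$ is a $B$-space, then $JA$ is the cone of the marking, and we denote the connecting map by
\[
\partial_A:JA\to Y_{n+1}.
\]

We define three more functors on marked spaces. The assertions about $\partial$ are made for marked $B$-spaces, a class which each functor preserves.

\medskip
\emph{Suspension.} Let $SA=\Cyl(B\leftarrow A\to B)$. It is marked, in degree $n+1$, by one end and by the suspension of the marked sphere. It is equivalent to $\Sigma A$. By (H2), $SA\cong\Cone(\partial_A)$ under $Y_{n+1}$, and $\partial_{SA}\sim\Sigma\partial_A$.

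\medskip
\emph{Square.} With $J=JA$, put
\[
C_0=(A\times J)\cup(J\times A)\subset J\times J,\qquad W=\Cyl(B\times J\leftarrow B\times B\to J\times B),
\]
and $CA=\Cyl(C_0\leftarrow W\to B)$. We mark $CA$, in degree $2n+1$, by $B\times\{1\}\subset C_0$ and by the attaching map of the cell $D^{n+1}\times D^{n+1}$ of $J\times J$. Then $J(CA)=\Cyl(J\times J\leftarrow W\to B)$. The natural map from this space to $J\wedge J$ is an equivalence, and it commutes with the maps to $Y_{2n+2}$. Hence $\partial_{CA}\sim\partial_A\wedge\partial_A$. We note that
\[
C_0\cong\Cyl\bigl(A\times A\leftarrow(A\times S^n)\sqcup(S^n\times A)\to A\sqcup A\bigr).
\]

\medskip
\emph{Reduction of the degree} $(n\ge5)$. Multiplying \eqref{eq:U} by $Y_{n-3}$ gives a cofibre sequence
\[
B\times S^{n-3}\longrightarrow Y_n\xrightarrow{\ u\wedge1\ }Y_{n-2}
\]
in $\Ho$. By Lemma \ref{lem:strict}, its first morphism is represented by a $B$-map $B\times S^{n-3}\to E\times Y_n$. Composing with the marking, we put
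\[
L_0A=\Cyl(B\leftarrow B\times S^{n-3}\to E\times A),
\]
with the section coming from $A$. There is an isomorphism $Y_{n-2}\cong L_0Y_n$ in $\Ho$ under which the inclusion $Y_n\subset L_0Y_n$ becomes $u\wedge1$. Represent it by a $B$-map $Y_{n-2}\to E'\times L_0Y_n$. These choices depend only on $n$.

We define $LA=E'\times L_0A$, marked in degree $n-2$ by $Y_{n-2}\to LY_n\to LA$. The space $LA$ is the homotopy pushout of $LY_n\leftarrow Y_n\to A$. So the markings of $A$ and $LA$ have equivalent cones, and the connecting maps differ by $\Sigma(u\wedge1)$. Hence $\partial_{LA}\sim\partial_A^{\,\flat}$.

\medskip
From now on, $Y=Y_4$. On marked spaces of degree $4$ we define
\[
G'=S\,L^7S^8\,C,\qquad G=G'M .
\]
The successive degrees are $4,9,17,3,4$. We have proved that, under $Y$ in $\Ho$,
\begin{equation}\label{eq:G}
GA\cong\Cone(w_A),\qquad\text{where } w_A\sim\bigl(\Sigma^8\,\partial_{MA}\wedge\partial_{MA}\bigr)^{\flat7}.
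\end{equation}
By Lemma \ref{lem:rules} i), $w_A$ is equivalent to a suspension. By Lemma \ref{lem:dold}, each of $M,S,C,L$ preserves Dold fibrations, and hence so does $G$.

A functor from marked spaces of degree $4$ to spaces is called \emph{elementary} if it is obtained from the underlying space and from constant finite CW complexes by finitely many products, disjoint unions, and attachments along natural maps. The formulas above show that $G'$ and $G$ are elementary. The terminal marked space is $B$, marked by the projection.

\begin{lemma}\label{lem:elem}
Let $\Psi$ be an elementary functor. Then:

i) $\Psi$ preserves compacta and limits of inverse sequences of compacta;

ii) if $A$ is a marked compactum and a marked map $f:A\to A$ is joining over $B$, then some positive power of $\Psi(f)$ is joining over $\Psi(B)$.
\end{lemma}

\begin{proof}
We use induction on the construction of $\Psi$. For i), each operation preserves compacta. The comparison map to the inverse limit is a bijection, since an attachment is, as a set, $X_0\sqcup(X_1\times\operatorname{int}D^k)$. It is therefore a homeomorphism.

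In ii), the initial cases, the products and the disjoint unions are immediate. For an attachment, choose a power which is joining on both pieces. Its square is joining by Lemma \ref{lem:attach}.
\end{proof}

We define the marked compactum
\[
P=\varprojlim\,(B\leftarrow GB\leftarrow G^2B\leftarrow\cdots).
\]
By Lemma \ref{lem:elem} i), there is a marked homeomorphism $P\cong GP$. Under $P\cong G^kP$, the projection $P\to G^kB$ becomes $G^k(p)$. From here on, we write
\[
J=J(MP),\qquad \partial=\partial_{MP}:J\to Y_5,\qquad b=\partial\bx\partial,\qquad q_0=(\Sigma^8b)^{\flat7}.
\]
The space $J$ is a compactum. By \eqref{eq:G} and (H2),
\begin{equation}\label{eq:self}
P\cong\Cone(w_P),\qquad w_P\sim(\Sigma^8\,\partial\wedge\partial)^{\flat7},\qquad \partial\sim(\Sigma^9\,\partial\wedge\partial)^{\flat7}.
\end{equation}

A \emph{model} of an arrow $q$ of degree $4$ is a marked space which is a Hurewicz fibration over $B$, whose marking is a closed cofibration, and which is isomorphic to $\Cone(q)$ under $Y$ in $\Ho$. Models exist by (H1). The next two lemmas are the core of the construction.

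\begin{lemma}\label{lem:into}
For each model $A_0$ of $q_0$, there is a marked map $\psi:MA_0\to P$.
\end{lemma}

\begin{proof}
Put $a_{j,i}=(\Sigma^j\,\partial\wedge\partial)^{\flat i}$. For $(j,i)=(9,7),(8,6),\dots,(3,1)$, Lemma \ref{lem:rules} v), applied to $a_{j-3,i-1}$, gives
\[
a_{j,i}\bx a_{j,i}\le(a_{j-1,i-1}\bx a_{j-1,i-1})^\flat .
\]
Since $\partial\sim a_{9,7}$, these relations and Lemma \ref{lem:rules} iii) yield
\begin{equation}\label{eq:b}
b\le(a_{2,0}\bx a_{2,0})^{\flat7}\le(\Sigma^4\,b\wedge b)^{\flat7}.
\end{equation}

For $k\ge1$ and even $j\ge0$, let $q(k,j)$ be the arrow of degree $4$ obtained from $\Sigma^jb^{\wedge k}$ by iterating $\flat$. By \eqref{eq:b}, $q(k,j)\le q(2k,j+4k)$. By Lemma \ref{lem:rules} ii), $q(k,j+2)\le q(k,j)$ for $j\ge2$. Therefore
\[
q(k,j)\le q(4k,j+12k)\le q(4k,10)\sim\bigl(\Sigma^{10}\,q(2k,0)\wedge q(2k,0)\bigr)^{\flat7}.
\]

We have $q_0=q(1,8)$. For $i\ge1$, put $q_i=q(2^i,0)$ and let $A_i$ be a model of $q_i$. By (H2), $\partial_{A_{i+1}}\sim\Sigma q_{i+1}$. Thus the last display and \eqref{eq:G} show that $q_i\le w_{MA_{i+1}}$ for all $i\ge0$. The orthogonal map can be omitted here, so (H2) gives a morphism $A_i\to G(MA_{i+1})$ under $Y$.

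By (H1), this morphism is represented by a map $h$ under $Y$ and a homotopy rel $Y$ from $ph$ to $p$. We may assume the homotopy to be stationary on $[0,1/2]$. Since $G(MA_{i+1})$ is a Dold fibration, it lifts to a homotopy $h_t$ with $h_0=h$. Using $h_1$ on $A_i$ and $h_t|_Y$ on the cylinder, we obtain a marked map
\[
\gamma_i:MA_i\to G(MA_{i+1}).
\]

The composites
\[
MA_0\xrightarrow{\gamma_0}G(MA_1)\xrightarrow{G\gamma_1}G^2(MA_2)\to\cdots\to G^k(MA_k)\xrightarrow{G^kp}G^kB
\]
commute exactly with the bonding maps, because $B$ is terminal. They define $\psi$.
\end{proof}

\begin{lemma}\label{lem:out}
There are a model $A_0$ of $q_0$ and a marked map $\varphi:MP\to A_0$ such that:

i) $\varphi$ is joining over $B$;

ii) the induced map $MP/Y\to A_0/Y$ is null-homotopic.
\end{lemma}

\begin{proof}
Let $Q=\Cyl(J\times Y_5\leftarrow J\times J\to Y_5\times J)$, formed with the maps $1\times\partial$ and $\partial\times1$. We claim that the inclusion of $J\times J$ as the middle level of $Q$ is joining. For close points $(x,y)$ and $(x',y')$, use the path
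\[
(x,y)\rightsquigarrow(x,\partial y)\rightsquigarrow(x,\partial y')\rightsquigarrow(x,y')\rightsquigarrow(\partial x,y')\rightsquigarrow(\partial x',y')\rightsquigarrow(x',y').
\]
The second and fifth steps follow short paths in the compact ANR $Y_5$. The other steps run along the cylinder.

For a space $W$ over $B$, let $W_+=W\sqcup B$. If $X_b$ is the domain of $b$, we have $B$-maps
\[
(J\times J)_+\to Q_+\to X_b\to Y_{10}.
\]
Their composite $c$ is $\partial\wedge\partial$ preceded by $J_+\wedge J_+\to J\wedge J$. The map $\Sigma(J_+)\to\Sigma J$ has a right inverse in $\Ho$, because the equivalence $\Cyl(B\leftarrow J\to B)\to\Sigma J$ factors through it. Hence $\Sigma^8c\sim\Sigma^8\,\partial\wedge\partial$, and $(\Sigma^8c)^{\flat7}\sim w_P$.

By Lemma \ref{lem:strict}, the morphism $Y_{18}\to Y$ which defines $\flat7$ is represented by a $B$-map into a finite complex $Z=E\times Y$. Suspend the three domains above eight times, map them to $Z$, and take mapping cones. We obtain marked maps
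\[
K=Z\cup(J\times J\times D^9)\ \longrightarrow\ K'=Z\cup(Q\times D^9)\ \longrightarrow\ K'',
\]
where $K\cong\Cone((\Sigma^8c)^{\flat7})$ and $K''\cong\Cone(q_0)$ under $Y$. Put $A_0=\widehat{K''}$. By \eqref{eq:self}, (H2) and (H1), there is a marked map $MP\to\widehat K$. Let $\varphi$ be its composite with $\widehat K\to A_0$. Then $\varphi$ is homotopic rel $Y$ to a map which factors through $K\to K'\to K''$.

i) Since $Z$ is a compact ANR, Lemma \ref{lem:attach}, with the identity of $K'$ as second map, shows that $K\to K'$ is joining. So $\varphi$ is joining, by some paths $\lambda(x,y,\cdot)$. It remains to control their projections.

Replace $\lambda(x,y,\cdot)$ by its concatenation with the reverse of $\lambda(y,y,\cdot)$, and let $\gamma_{xy}$ be the projection of the new path to $B$. The loop $\gamma_{yy}$ is a loop followed by its reverse, so it contracts canonically. Let $\sigma_{xy}$ be the shortest geodesic from $p(x)$ to $p(y)$. For close $x,y$, the path $\gamma_{xy}$ is uniformly close to $\sigma_{xy}(\cdot)\,p(y)^{-1}\gamma_{yy}(\cdot)$ and has the same end points. Hence $\gamma_{xy}$ deforms to $\sigma_{xy}$ rel end points, continuously in $(x,y)$. Lifting this deformation rel end points to the Hurewicz fibration $A_0$, we get paths from $\varphi(x)$ to $\varphi(y)$ which lie over $\sigma_{xy}$. This proves i).

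ii) As $Y\subset Z$ is an equivalence, it is enough to show that $K/Z\to K''/Z$ is null-homotopic. This map is the ninefold suspension of the pointed map $(J\times J)_+/B\to X_b/B$. After sliding to one end of the cylinder, the latter factors through $1\wedge(\partial/B)$. By \eqref{eq:self}, $\partial$ factors through $u\wedge1$, and $u/B\in\pi_3(S^1)=0$. So $\partial/B$ is null-homotopic, and ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Embed $Y$ as a subpolyhedron in the boundary of a unit ball $D=D^m$. Consider the elementary functor $\Psi(A)=MA\cup_YD$, and put $R=\Psi(P)$. We verify the assumptions of Proposition \ref{prop:tel}.

Take $\varphi$ and $\psi$ from Lemmas \ref{lem:out} and \ref{lem:into}. Identify $MP$ with $MMP$ by reparametrizing the cylinder, and define the marked maps
\[
h=\psi\circ M\varphi:MP\to P,\qquad f=Mh:MP\to MP .
\]

\emph{Step 1: assumption i).} The map $f$ is homotopic over $B$ to a map which factors, over $B$, through $\varphi$. So $f$ is joining over $B$. For each $k$, we have $R\cong\Psi G^kG'(MP)$. By Lemma \ref{lem:elem} ii), some power $F_k$ of $\Psi G^kG'(f)$ is joining over $\Psi G^kG'(B)$, and hence over $\Psi(G^kB)$. It also preserves the fibres of $R\to\Psi(G^kB)$.

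By Lemma \ref{lem:elem} i), $R=\varprojlim\Psi(G^kB)$. Given $\varepsilon$, these fibres therefore have diameter less than $\varepsilon$ for large $k$. By compactness, so do all the sets whose image in $\Psi(G^kB)$ is small enough. Thus $F_k$ satisfies assumption i).

\emph{Step 2: the map $g$ on the ball.} Let $D^+=D\cup\{ty:1\le t\le2,\ y\in Y\}\subset\mathbb R^m$. We construct a map $g_D:D\to D^+$ without fixed points such that $g_D(y)=2y$ on $Y$.

Let $\rho$ retract an open neighborhood of $Y$ in $S^{m-1}$ onto $Y$. Let $\tau:S^{m-1}\to[0,2]$ be supported in this neighborhood and equal to $2$ on $Y$. Define $\kappa(tx)=t\tau(x)\rho(x)$ for $t\ge0$ and $x\in S^{m-1}$, with value $0$ where $\tau(x)=0$. A fixed point with $t>0$ would require $\tau(x)=1$ and $x\in Y$, which is impossible. So $0$ is the only fixed point of $\kappa$.

We use the fixed point index \cite[Chapter VII]{dold2}. The map $\kappa$ takes its values in the cone over $Y$, on which it is multiplication by $2$. By commutativity, its index at $0$ equals the index at the vertex of the self-map $ty\mapsto\min(2t,1)y$ of the compact cone $\{ty:t\in I,\ y\in Y\}$. This self-map has Lefschetz number $1$. Its other fixed points form the set $Y$, near which it is a retraction onto $Y$, so they have index $\chi(Y)=1$. Hence the index of $\kappa$ at $0$ is zero.

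By Hopf's theorem, $x-\kappa(x)$ extends from the sphere $|x|=1/4$ to a nowhere vanishing field $\xi$ on the ball $|x|\le1/4$. We may assume that $|\xi|\le3/4$. Put $g_D(x)=x-\xi(x)$ on this ball, and $g_D=\kappa$ on the rest of $D$.

Let $e:D^+\to R$ be the identity on $D$ and send the segment from $y$ to $2y$ along the cylinder of $MP$. On $D$, define $g=e\,g_D$. This map has no fixed points, and it agrees with $h$ on $Y$.

\emph{Step 3: the map $g$ on $MP$.} Lift the homotopy $(x,t)\mapsto\exp(\pi t\mathbf i)\,p(x)$, $x\in P$, to the fibration $A_0$, starting from $\varphi|_P$. Composing with $\psi$, we obtain a homotopy from $h|_P$ to a map $h_1:P\to P$ with $ph_1=-p$. Extend it to a homotopy rel $Y$ of $h:MP\to P$, and let $g$ on $MP$ be its final stage. This map takes its values in $P$ and equals $h_1$ on $P$, so it has no fixed points. Together with Step 2, it gives a map $g:R\to R$ without fixed points.

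Finally, $g$ is homotopic to the composite
\[
R\xrightarrow{\ M\varphi\,\cup\,\mathrm{id}\ }MA_0\cup_YD\xrightarrow{\ \psi\,\cup\,eg_D\ }R .
\]
Collapsing $D$ does not change the homotopy types. So the first map is null-homotopic by Lemma \ref{lem:out} ii). This verifies assumption ii), and Proposition \ref{prop:tel} completes the proof.
\end{proof}

\begin{remark}\label{rem:cauty}
The account of Cauty's proof in \cite[Section 2]{cau10} rests on the following step. To the cells $c_j$ of a finite complex one assigns connected complexes $Q_j$, increasing with the face relation and otherwise arbitrary. One enlarges $Q=\bigcup Q_j$ to a complex $\Pi$ by adding a cone over each $Q_j$, with vertex $v_j$, and the join of $Q_{j'}$ with an edge $v_{j'}v_j$ for each proper face $c_{j'}$ of $c_j$. The step asserts that some augmentation-preserving chain map sends each $c_j$ into the part of $\Pi$ associated with $c_j$ and its faces.

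In this generality, the assertion is false. Triangulate the Hopf map $S^5\to\mathbb CP^2$, and let $Q_j$ be the preimage of the simplex $c_j$. The Hopf map extends linearly to $\pi:\Pi\to\mathbb CP^2$, with $v_j$ sent to the barycenter of $c_j$. The complex $\Pi$ is the union of two open sets, one deforming onto $Q=S^5$ and the other onto the graph spanned by the $v_j$. For a generator $x\in H^2(\mathbb CP^2)$, the class $\pi^*x$ vanishes on both sets, so $\pi^*(x^2)=0$. However, by the acyclic carrier theorem, the asserted chain map would induce a right inverse of $\pi_*$. This would force $\pi^*(x^2)\ne0$.
\end{remark}

\section{Applications to equilibrium problems in abstract convex spaces}

Let $(X,\lambda)$ be a nonempty equiconnected compactum. We define convex combinations by $\Lambda(x_0;1)=x_0$ and
\[
\Lambda(x_0,\dots,x_n;t_0,\dots,t_n)=\lambda\Bigl(\Lambda\bigl(x_0,\dots,x_{n-1};\tfrac{t_0}{1-t_n},\dots,\tfrac{t_{n-1}}{1-t_n}\bigr),x_n,t_n\Bigr),
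\]
with value $x_n$ when $t_n=1$. By compactness, they are jointly continuous in the points and the weights. Points of weight zero may be omitted, and a combination of copies of $x$ is $x$.

For a nonempty finite set $N$, let $\co N$ be the set of all combinations of its points, listed once each in any order. A set is \emph{convex} if it contains $\co N$ for each of its nonempty finite subsets $N$. In this way, $X$ is a generalized convex space in the sense of Park and Kim \cite{pk}.

The KKM principle holds in $X$, in both its closed and its open form. Namely, let $F:N\rightrightarrows X$ have closed (respectively open) values, and let $\co N'\subset F(N')$ for each nonempty $N'\subset N$. Then $\bigcap_{x\in N}F(x)\neq\emptyset$. This follows by pulling the values back to a simplex through $\Lambda$.

We say that $X$ is \emph{of the Zima type} if, for each $\varepsilon>0$, there is $\delta>0$ with the following property: if all points of a finite set $N$ are within $\delta$ of a convex set, then all points of $\co N$ are within $\varepsilon$ of it.

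We consider the problem of \cite{pat}, with a constant cone and without the auxiliary parameter. Let $C$ be a pointed closed convex cone with nonempty interior in a topological vector space $Z$. Let $K:X\rightrightarrows X$ and $f:X\times X\rightrightarrows Z$ have nonempty values, and let $\overline K$ be the correspondence whose graph is the closure of the graph of $K$.

\medskip
(GVQEP): Find $x^*\in X$ such that $x^*\in\overline K(x^*)$ and $f(x^*,y)\nsubseteq-\operatorname{int}C$ for all $y\in K(x^*)$.
\medskip

We call the problem \emph{regular} if $Z=\mathbb R$, $C=[0,\infty)$, and:

i) $K$ is upper and lower semicontinuous, with nonempty compact convex values;

ii) $f$ is single-valued and continuous, $f(x,x)=0$, and all the sets $\{y:f(x,y)\le r\}$ are convex.

\medskip
Following \cite{dk}, $K$ is \emph{almost lower semicontinuous} if, for each $\delta>0$, every point has a neighborhood $V$ for which some $y\in X$ satisfies $d(y,K(x))<\delta$ for all $x\in V$. Under the Zima condition, the usual KKM argument (compare \cite{had,park}) applies. We record it only for comparison.

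\begin{proposition}\label{prop:zima}
Let $X$ be a nonempty equiconnected compactum of the Zima type. If $K:X\rightrightarrows X$ has nonempty convex values and is almost lower semicontinuous or upper semicontinuous, then $\overline K$ has a fixed point. Consequently, every regular problem on $X$ has a solution.
\end{proposition}

\begin{proof}
Given $\varepsilon$, take $\delta\le\varepsilon$ from the Zima condition. There are a finite open cover $\{V_i\}$ and points $y_i$ with the following property: for each $x$, some $x'$ with $d(x,x')<\delta$ satisfies $d(y_i,K(x'))<\delta$ whenever $x\in V_i$. In the almost lower semicontinuous case, this holds with $x'=x$. In the upper semicontinuous case, it follows from the Lebesgue number lemma, for a fine cover and $y_i\in K(V_i)$.

We may assume the $y_i$ to be distinct. The closed sets $X\setminus V_i$ have empty intersection. By the KKM principle, there is a point $x\in\co\{y_i:x\in V_i\}$. Then $d(x,K(x'))\le\varepsilon$. Letting $\varepsilon\to0$ and using compactness, we get a fixed point of $\overline K$.

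For a regular problem, apply this to the correspondence which assigns to $x$ the minimizers of $f(x,\cdot)$ on $K(x)$. It has nonempty convex values and, by Berge's theorem, a closed graph. Its fixed points are solutions.
\end{proof}

The next theorem shows that both conclusions fail without the Zima condition.

\begin{theorem}\label{thm:qep}
There exists an equiconnected compactum $X'$, which thus satisfies the closed and the open KKM principle, such that:

i) some upper and lower semicontinuous correspondence $X'\rightrightarrows X'$ with nonempty compact convex values has no fixed point;

ii) some regular problem on $X'$ has points with $x\in K(x)$, but has no solution.
\end{theorem}

\begin{proof}
Let $(X,\lambda)$ and $\Theta$ be given by Theorem \ref{thm:main}. Put $X'=X\times I$, with the equiconnection given by $\lambda$ on $X$ and by linear interpolation on $I$. For i), take $(x,s)\mapsto\{(\Theta(x),s)\}$.

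For ii), fix $x_0\in X$ and define
\[
K(x,s)=\{\lambda(x_0,\Theta(x),s)\}\times I,\qquad f((x,s),(y,t))=s-t .
\]
This problem is regular, $\overline K=K$, and $(x_0,0)\in K(x_0,0)$. A solution $(x^*,s^*)$ would satisfy $s^*\ge t$ for all $t\in I$, so $s^*=1$. Then $x^*=\lambda(x_0,\Theta(x^*),1)=\Theta(x^*)$, which is impossible.
\end{proof}

\section{Concluding remarks}

We have shown that a compact metrizable equiconnected space need not have the fixed point property. Therefore compactness, continuous convex combinations and the KKM principle do not imply the solvability of quasi-equilibrium problems, even when the data are continuous and convex. An extension of the existence theory to abstract convex spaces needs a further hypothesis, such as the Zima condition.

Our equiconnection is not shown to satisfy the symmetry or associativity laws of linear convex combinations, nor to come from the geodesics of a metric. The example therefore does not decide the fixed point property for compact convex subsets of topological vector spaces, or for compact uniquely geodesic spaces. It shows that a proof in either setting must use more than equiconnectedness.

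\end{document}
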